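# Recognizing sinks in binary exclusive-or skew acyclic models: an exact condition and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery in the binary exclusive-or skew acyclic model (BExSAM) rests on a theorem of Inazumi et al. that recognizes a sink by conditioning on all other variables. We show that this theorem is false as stated, and we determine exactly the noise distributions for which it holds. They are also exactly those for which every BExSAM is identifiable. Every failure requires one noise log-odds to be twice another. Away from such doublings we prove a stronger, local criterion, which recovers a model with $d$ variables and bounded in-degree in polynomial time from the optimal order of $\log d$ samples. If a doubling is allowed, no polynomial-time criterion recognizes sinks unless NP = RP, even in identifiable models of in-degree three.

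## 1 INTRODUCTION

Conditional independences usually determine a causal directed acyclic graph (DAG) only up to an equivalence class. Assumptions on the noise can remove this ambiguity, as non-Gaussianity does for linear models (Shimizu et al., 2006).

For binary data, Inazumi et al. (2011) introduced the BExSAM, in which each variable is a Boolean function of its parents, flipped by a biased coin. Their Theorem 1 asserts that a variable is a sink exactly when its conditional probability given all the others is always $q$ or $1-q$ for one constant $q$. Repeated removal of sinks would then identify the model. Their algorithm estimates a table of size $2^d$ and asks for more than $2^d$ samples.

However, skewness alone does not justify this criterion. Our objective is to find its exact range of validity and to replace it by a stronger one. We obtain three results.

- A numerical condition on the noises is necessary and sufficient both for the criterion and for identifiability (Theorem 1).
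- When the noises keep a margin $\gamma$ from the exceptional relation, sinks are recognized from moments of at most $2k$ variables, where $k$ bounds the in-degree. The resulting sample size has optimal dependence on $d$ and $\gamma$, with no bound on the number of children (Theorems 2 and 3).
- If the exceptional relation is allowed, recognizing sinks and deciding identifiability are both intractable (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the exact characterization, and Section 4 the algorithm and its limits. Section 5 discusses the assumptions. The study is theoretical, and the proofs are in the appendices.

## 2 RELATED WORK

The closest work is (Inazumi et al., 2011). Its extended version (Inazumi et al., 2014) states the same sink theorem, and we know of no published correction. Identifiability for two discrete variables was studied under modular noise by Peters et al. (2011a) and Suzuki et al. (2014), and under permutation noise by Figueiredo and Oliveira (2023).

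For many variables, several sufficient conditions are known. Peters et al. (2011b) require suitable conditional two-variable submodels to be identifiable. For the equations of our Example 1 this requirement fails whenever $p_1=p_2$, although only one value of $p_3<1/2$ then destroys identifiability. Gao and Aragam (2021) assume inequalities between conditional entropies and obtain a sample bound polynomial in $d$. Rolland et al. (2022) find sinks through derivatives of the log-density. Discrete versions are due to Song et al. (2026) for counts, and to Vo et al. (2026) for models whose randomness does not decrease along edges. In a BExSAM, the last assumption is a special case of our positive margin.

Klivans and Meka (2017) learn undirected binary models by treating conditional log-odds as polynomials. Equation (4) below uses the monotonicity idea of their analysis. Their sample bound is exponential in a norm that here grows with the number of children, a dependence which we avoid. Our lower bounds apply Fano's inequality, as in (Ghoshal and Honorio, 2017).

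Finding a Bayesian network with few parameters is hard even with oracle access to the distribution (Chickering et al., 2004), (Bhattacharyya et al., 2024). Our hardness result concerns a correctly specified, fully observed and identifiable BExSAM. It adapts the betweenness problem of Opatrny (1979) and uses the isolation theorem of Valiant and Vazirani (1986).

## 3 PROPOSED PRINCIPLES

### 3.1 BExSAM

**Definition 1** (Inazumi et al., 2011) *A BExSAM consists of binary variables which, suitably numbered, satisfy*
$$x_j=f_j(x_1,\dots,x_{j-1})\oplus e_j\qquad(j=1,\dots,d).$$
*The $f_j$ are Boolean functions, and the $e_j$ are independent with $p_j=p(e_j=1)\notin\{0,1/2,1\}$.*

By complementing $f_j$ and $e_j$ we always take $p_j<1/2$. The *parents* of $x_j$ are the variables on which $f_j$ actually depends. A *sink* is a variable without children, and may be isolated. Two models are *equivalent* if they have the same distribution. A model is *identifiable* if no other BExSAM, with any graph and any noises, is equivalent to it.

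Put $s_j=(-1)^{x_j}$ and $g_j=(-1)^{f_j}$, and call
$$\theta_j=\tfrac12\log\frac{1-p_j}{p_j}>0$$
the *level* of $x_j$. The joint distribution is
$$p(s)\propto e^{H(s)},\qquad H=\sum_j\theta_js_jg_j.\tag{1}$$
As a multilinear polynomial $H$ has no constant term, so $H$ and the distribution determine each other.

Write $\partial_iH=(H|_{s_i=1}-H|_{s_i=-1})/2$, and similarly for other functions. The conditional mean of $s_i$ given all other variables is $\tanh L_i$, where
$$L_i=\partial_iH=\theta_ig_i+\sum_{j\text{ child of }i}\theta_js_j\,\partial_ig_j.\tag{2}$$
Here $\partial_ig_j\in\{0,\pm1\}$. The child $j$ is *active* at the configurations where $\partial_ig_j\ne0$.

**Definition 2** *A variable $x_i$ is "flat" if $|L_i|$ is constant.*

Flatness is condition 2 in Theorem 1 of (Inazumi et al., 2011). Every sink is flat, but the converse fails.

**Example 1** *Let*
$$x_1=e_1,\qquad x_2=x_1\oplus e_2,\qquad x_3=x_1x_2\oplus e_3,$$
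*with $p_1=p_2=1/3$ and $p_3=1/5$. The distribution is as follows.*

| $x_1x_2x_3$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $45\,p$ | 16 | 4 | 8 | 2 | 4 | 1 | 2 | 8 |

The four values of $p(x_1=1\mid x_2,x_3)$ are $1/5,1/5,1/5,4/5$. Thus $x_1$ is flat although it has two children. The table is invariant under exchanging $x_1$ and $x_3$, so the reversed causal order gives an equivalent model. The same holds for any levels $\theta,\theta,2\theta$, because then
$$H=\theta\,[(1+s_2)(s_1+s_3)+(1-s_2)s_1s_3].\tag{3}$$

The original proof singles out one child and compares four values of the conditional probability, with the contribution of the other children held fixed. These four values need not all occur. In Example 1, $x_3$ responds to $x_1$ only when $x_2=1$, and there the evidence from $x_2$ cancels the skew of $e_1$.

### 3.2 CHARACTERIZATION

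We first describe all the cancellations that can occur.

**Definition 3** *For positive numbers $(a_0,\dots,a_m)$ with $m\ge1$, define finite sets*
$$B_m=\{-a_m,a_m\},\qquad B_{r-1}=B_r\cup\{y:\ y-a_r\in B_r\text{ and }y+a_r\in B_r\}.$$
*The sequence is "resonant" if $a_0<a_m$ and $a_0\in B_0$.*

**Theorem 1** *For any levels $\theta_1,\dots,\theta_d>0$, these three statements are equivalent.*

1. *In every BExSAM with these levels, whatever its causal order and functions, the flat variables are exactly the sinks.*
2. *Every BExSAM with these levels is identifiable.*
3. *No sequence $(\theta_{j_0},\dots,\theta_{j_m})$ with distinct indices is resonant.*

*Proof.* See Appendix 1.

For example, a sequence of three numbers is resonant exactly when it is proportional to $(1,1,2)$. Distinct levels are not enough for identifiability. For $(1,3,2,4)$ we get $B_2=\{0,\pm4\}$, $B_1=\{0,\pm2,\pm4\}$ and $1\in B_0$, so this sequence is resonant too.

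Next we locate a failure in the graph, in a form that tolerates errors. Let $\theta_{\min}$ be the smallest level.

**Proposition 1** *Suppose that $x_i$ has a child and that $\big||L_i|-c\big|\le\eta$ everywhere, where $c\ge0$ and $3\eta<\theta_{\min}$. Then $x_i$ has children $x_a,x_b$ with an edge $x_a\to x_b$ and*
$$|\theta_b-2\theta_a|\le3\eta.$$
*If $\eta=0$, then in addition $\theta_i/\theta_b\in2^{-d}\mathbb Z\cap(0,1)$.*

*Proof.* See Appendix 1.

The level vectors excluded by Theorem 1 therefore lie in finitely many subspaces of codimension two. By (3), this codimension is exact. In terms of probabilities, $\theta_b=2\theta_a$ means $p_b=p_a^2/(p_a^2+(1-p_a)^2)$.

**Definition 4** *The "margin" $\gamma$ of a BExSAM is the minimum of $\theta_{\min}$ and of the numbers $|\theta_b-2\theta_a|$ over the edges $x_a\to x_b$ whose endpoints have a common parent.*

A model with positive margin has no flat variables other than sinks, and it is identifiable (Appendix 1). This covers every triangle-free DAG with arbitrary noises, and every DAG with equal noises.

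## 4 PROPOSED ALGORITHM AND INDEPENDENCE MEASURE

### 4.1 OUTLINE

Assume that every variable has at most $k\ge1$ parents. Let $X$ be the set of indices not yet removed. A *candidate* is a pair $(i,\phi)$, where $i\in X$ and $\phi$ is a $\pm1$-valued function of at most $k$ variables in $X\setminus\{i\}$. With $s_T=\prod_{j\in T}s_j$, its *score* is
$$S(i,\phi)=\max_{T\subseteq X\setminus\{i\},\ |T|\le k}\big|E[s_is_T]-E[s_i\phi]\,E[\phi s_T]\big|.$$
Each term is the covariance of the residual $s_i\phi$ with $\phi s_T$. The estimate $\hat S$ uses means $\hat E$ over $n$ independent samples.

Figure 1 removes sinks successively, following (Mooij et al., 2009) and (Inazumi et al., 2011). Its only parameter is $k$.

---

input: a binary data set and a bound $k$.

1. Set $X:=\{1,\dots,d\}$.
2. Choose a candidate $(i,\phi)$ that minimizes $\hat S(i,\phi)$.
3. Set $\hat g_i:=\operatorname{sign}(\hat E[s_i\phi])\,\phi$ and remove $i$ from $X$.
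4. If $X$ is not empty, return to step 2.

output: the functions $\hat g_i$ and their DAG.

---

Figure 1: Main Algorithm

### 4.2 CAUSAL ORDERING AND STRUCTURE ESTIMATION

The score finds a sink and its function together. Below, $C$ denotes an absolute constant, which may change between statements.

**Theorem 2** *Consider a BExSAM with in-degree at most $k$, margin $\gamma>0$ and all $p_j\ge\rho>0$. For every candidate $(i,\phi)$:*

1. *if $x_i$ is a sink and $\phi=\pm g_i$, then $S(i,\phi)=0$;*
2. *otherwise $S(i,\phi)\ge\rho^{Ck}\gamma$.*

*Proof.* See Appendix 2.

The gap depends neither on $d$ nor on the number of children. Faithfulness is not assumed.

### 4.3 SAMPLE COMPLEXITY

**Theorem 3** *Let $0<\gamma\le\frac12\log\frac{1-\rho}{\rho}$. Let $\mathcal M$ be the class of BExSAMs on $d$ variables with in-degree at most $k$, margin at least $\gamma$ and all $p_j\ge\rho$.*

1. *If $n\ge\rho^{-Ck}\gamma^{-2}\log(2d/\delta)$, then for every model in $\mathcal M$, Figure 1 returns its DAG and functions with probability at least $1-\delta$.*
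2. *If $d\ge\max(9,k+2)$, any method that finds the DAG with probability at least $2/3$ throughout $\mathcal M$ needs $n\ge\frac16\rho^{-k}\gamma^{-2}\log(d-1)$.*
3. *If $\theta\ge\gamma$ and $d\ge24$, any method that does so for all models of in-degree at most two with levels in $\{\theta,2\theta+\gamma\}$ needs $n\ge\frac16\gamma^{-2}\log\lfloor d/3\rfloor$.*

*Proof.* See Appendix 3.

The optimal sample size is thus $\rho^{-\Theta(k)}\gamma^{-2}\log d$. Part 3 shows that a near doubling forces the factor $\gamma^{-2}$ even when every noise is strongly skew.

### 4.4 COMPUTATIONAL COMPLEXITY

For fixed $k$, Figure 1 computes $O(d^{2k})$ sample means once, and each round examines $O(d^{2k+1})$ covariances. It therefore takes $O(nd^{2k}+d^{2k+2})$ arithmetic operations. One might hope that a better criterion would also handle the doubling. The next theorem is an obstruction to every efficient criterion.

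**Theorem 4** *Fix $\theta>0$ with $e^{2\theta}$ rational. Consider BExSAMs with levels in $\{\theta,2\theta\}$ and with in-degree and out-degree at most three.*

1. *Deciding whether a given model is identifiable is coNP-hard, and counting its equivalent models is #P-hard.*
2. *Unless NP = RP, no randomized polynomial-time algorithm decides, with success probability at least $2/3$, whether a given variable is a sink. This holds even if the model is promised to be identifiable and the algorithm receives both independent samples and the exact expanded polynomial $H$.*

*Proof.* See Appendix 4.

In-degree three is the smallest for which part 2 holds.

**Proposition 2** *Fix a finite set $\Lambda$ of levels. For every BExSAM with levels in $\Lambda$ and in-degree at most two, Figure 1 with $k=2$ and $O_\Lambda(\log(2d/\delta))$ samples returns the DAG and functions of an equivalent model with probability at least $1-\delta$.*

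*Proof.* See Appendix 4.

Theorems 3 and 4 give a dichotomy for every finite set $\Lambda$ of levels with rational noise probabilities. If no member of $\Lambda$ is twice another, then all models over $\Lambda$ are identifiable, and those of bounded in-degree are recovered in polynomial time from $O(\log d)$ samples. Otherwise identifiability fails, and even the identifiable models of in-degree three are hard to recover.

## 5 DISCUSSION

The condition of Theorem 1 concerns unobserved noises. It can nevertheless be checked from the distribution without knowing the graph.

**Lemma 1** *Equivalent BExSAMs have the same multiset of levels.*

*Proof.* See Appendix 5.

Levels drawn from a joint density are almost surely not resonant, so experiments with such levels would not reveal an exact failure. The doubling still matters for finite samples, by part 3 of Theorem 3. We have not optimized the constant $C$, and the best exponent of $\rho$ remains open.

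## 6 CONCLUSION

The sink criterion for the BExSAM, and identifiability itself, hold for all graphs and functions exactly when the noise levels contain no resonant sequence. With a positive margin, a local criterion reduces the sample size from exponential to logarithmic in the number of variables for bounded in-degree. A single pair of levels in the ratio $1:2$ is enough to make the problem intractable.

## Appendix 1

Let the children of $i$ be $j_1<\dots<j_m$. Let $Y_r$ be the sum of $\theta_ig_i$ and the first $r$ child terms in (2), so that $|Y_0|=\theta_i$ and $Y_m=L_i$. Neither $Y_{r-1}$ nor the activity of $j_r$ depends on $s_{j_r}$. Hence:

**(W)** Where $j_r$ is inactive, $Y_r=Y_{r-1}$. Where it is active, the two choices of $s_{j_r}$ give the two values $Y_r=Y_{r-1}\pm\theta_{j_r}$. Every child is active somewhere.

**Proof of Theorem 1**

($3\Rightarrow1$) A sink has $L_i=\theta_ig_i$ and is flat. Suppose that $m\ge1$ and $|L_i|=c$ everywhere. By (W) at $j_m$, we have $c=\theta_{j_m}$.

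Form the sets $B_r$ for $(\theta_i,\theta_{j_1},\dots,\theta_{j_m})$. They are symmetric subsets of $[-c,c]$. By (W) and downward induction, all values of $Y_r$ lie in $B_r$, so $\theta_i\in B_0$. Also (W) at $j_1$ gives $\theta_i+\theta_{j_1}\le c$. The sequence is therefore resonant, contrary to 3.

($3\Rightarrow2$) The last variable $x_i$ of any equivalent model is flat, so it is a sink of our model. In both models $L_i$ equals the level of $x_i$ times its function, so these agree. Summing out $x_i$ leaves two equivalent models on $d-1$ variables, and ours still satisfies 3. The claim follows by induction.

($1\Rightarrow3$ and $2\Rightarrow3$) Let $(a_0,\dots,a_m)$ be a resonant sequence of the levels. Rename the corresponding variables $s_0,\dots,s_m$, and leave all others isolated. Put $g_0=1$ and $y_0=a_0$. For $1\le r<m$ define
$$(g_r,y_r)=\begin{cases}(1,\ y_{r-1})&\text{if }y_{r-1}\in B_r,\\(s_0,\ y_{r-1}+a_rs_r)&\text{otherwise.}\end{cases}$$
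By induction, $y_r$ is a function of $s_1,\dots,s_r$ with values in $B_r$. In particular $y=y_{m-1}$ takes values in $B_{m-1}=\{0,\pm a_m\}$.

Set $g_m=s_0$ where $y=0$, and $g_m=y/a_m$ elsewhere. Then
$$H=R+y\,(s_0+s_m)+a_m\mathbf 1[y=0]\,s_0s_m,$$
where $R$ and $y$ involve neither $s_0$ nor $s_m$. So $H$ is symmetric in these two variables, and $|L_0|=|L_m|=a_m$. Thus $s_0$ is flat. It is not a sink, because $a_m\ne a_0$. Exchanging $s_0$ and $s_m$ gives an equivalent model in which $s_0$ is a sink. Both 1 and 2 fail. ∎

**Proof of Proposition 1**

Say "near" for "within $\eta$ of". Where $j_m$ is active, the two values of $Y_m$ differ by more than $2\eta$, so one is near $c$ and the other near $-c$. Hence $\theta_{j_m}$ is near $c$, and $c>2\eta$. No number is then near two of $-c,0,c$.

Call step $r$ *long* if, wherever $j_r$ is active, one of the two values of $Y_r$ is near $c$ and the other near $-c$. In that case $\theta_{j_r}$ is near $c$, and $Y_{r-1}$ is near $0$ wherever $j_r$ is active. Step $m$ is long. Step 1 is not, since $\theta_i>\eta$.

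Let $r$ be the last step that is not long, and put $a=j_r$. At any configuration one of two cases holds.

- No child after $a$ is active. Then $Y_r=Y_m$ is near $\pm c$.
- Some child after $a$ is active. The first such child shows that $Y_r$ is near $0$.

Take two configurations, differing only in $s_a$, which witness that step $r$ is not long. Their values of $Y_r$ differ by $2\theta_a>2\eta$, so one is near $0$ and the other near $\pm c$. This gives $|2\theta_a-c|\le2\eta$.

Some later child $b$ is active at the first configuration, and none is active at the second. So $g_b$ depends on $s_a$. Since $\theta_b$ is near $c$, we get $|\theta_b-2\theta_a|\le3\eta$.

If $\eta=0$, then $\theta_b=c$, and the proof of Theorem 1 gives $\theta_i\in B_0$ and $\theta_i<c$. The set $B_0$ arises from $\{\pm c\}$ by fewer than $d$ rounds of taking midpoints, which proves the last claim. ∎

Taking $\eta=0$ shows that flat variables are sinks when the margin is positive. Deleting a sink cannot decrease the margin, so the induction in ($3\Rightarrow2$) also proves identifiability in that case.

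## Appendix 2

Write $A\gtrsim B$, or $B\lesssim A$, if $A\ge\rho^{Ck}B$ for an absolute constant $C$. Since $\rho<1/2$, this notation absorbs absolute constants and factors $2^{O(k)}$. Also $\theta_j\lesssim1$. Conditioning successively in causal order shows that any assignment of $r$ variables has probability at least $\rho^r$.

**Lemma 2** *Assume in-degree at most $k$ and all $p_j\ge\rho$, with no condition on the margin. For a candidate $(i,\phi)$ put $t=E[s_i\phi]$, $c=\operatorname{artanh}t$ and $\Delta=L_i-c\phi$. If $L_i$ is a constant multiple of $\phi$, then $S(i,\phi)=0$. In all cases,*
$$S(i,\phi)\gtrsim\nu:=\min(\theta_{\min},\|\Delta\|_\infty).$$

*Proof.* If $L_i=c'\phi$, the conditional mean of $s_i$ given the other variables is $(\tanh c')\phi$. Then $t=\tanh c'$ and $S=0$.

For the second claim, assume $\Delta\neq0$. Each value of $s_i\phi$ has probability at least $\rho^{k+1}$. Hence $1-|t|\ge2\rho^{k+1}$ and $e^{2|c|}\le\rho^{-k-1}$. Define
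$$J=E[(s_i-t\phi)\Delta]=E\big[(\tanh L_i-\tanh(c\phi))(L_i-c\phi)\big].\tag{4}$$
The last integrand is nonnegative. We bound $J$ from above and from below.

*Step 1: coefficients.* Group the monomials of $\Delta$ by their last variable in causal order:
$$\Delta=D_0+\sum_{j\ge1}s_jD_j(s_1,\dots,s_{j-1}).$$
Put $b_j=\|D_j\|_\infty$, $U=\sum_{j\ge0}b_j$ and $W=\sum_{j\ge0}b_j^2$. Let $F$ consist of the parents of $i$ and the arguments of $\phi$, so $|F|\le2k$. Let $K$ be the set of children of $i$ outside $F$. By (2):

- $b_j=\theta_j$ for $j\in K$;
- $b_j\le\max_l\theta_l+|c|\lesssim1$ for $j\in F\cup\{0\}$;
- $b_j=0$ for all other $j$.

For the middle bound, note that the part of a function whose last variable is $s_j$ equals $s_j$ times the uniform average of its $j$th derivative over the later variables.

Each $D_j$ involves at most $2k$ variables. By the Parseval identity and the Cauchy–Schwarz inequality, its coefficients have absolute sum at most $2^kb_j$. Since $\Delta$ has degree at most $k$ and does not involve $s_i$, expanding the first expression in (4) gives
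$$J\le2^kU\,S(i,\phi).\tag{5}$$

We have $U\ge\|\Delta\|_\infty\ge\nu$. If $\sum_{j\in K}b_j\ge U/2$, then $W\ge\nu U/2$. Otherwise $W\ge(U/2)^2/(2k+1)$. In both cases
$$W\gtrsim\nu U.\tag{6}$$
By (5) and (6), it remains to prove $J\gtrsim W$.

*Step 2: large $W$.* Let $\epsilon_j=s_jg_j$. This sign has mean $\tanh\theta_j\gtrsim\theta_j$ and is independent of the earlier variables. Since $s_i\partial_ig_j=g_j|\partial_ig_j|$, we have
$$s_iL_i=\theta_i\epsilon_i+\sum_{j\text{ child of }i}\theta_j\epsilon_j|\partial_ig_j|.$$
Every child is active with probability at least $\rho^k$. Therefore $E|L_i|\ge E[s_iL_i]\gtrsim\sum_{j\in K}\theta_j^2$.

Because $y\tanh y\ge|y|-1$, the last integrand in (4) is at least $(1-|t|)|L_i|-1-2|c|$. It follows that $J\ge aW-a'$ with $a\gtrsim1$ and $a'\lesssim1$. So there is a number $W_1$ with $1\le W_1\lesssim1$ such that $J\gtrsim W$ whenever $W\ge W_1$.

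*Step 3: the remaining range.* We show that $J\gtrsim\min(1,W)$, which gives $J\gtrsim W$ for $W\le W_1$.

Let $h\ge0$ be the largest index with $W':=\sum_{j\ge h}b_j^2\ge\min(1,W)$. Then $\sum_{j>h}b_j^2<1$. Put $I=\{j\ge\max(h,1):b_j>0\}$. Let $P$ be the true law, and let $P_0$ be the law obtained by making the noises in $I$ fair. Then
$$E_0\!\left[\frac{dP_0}{dP}\right]=\prod_{j\in I}\frac1{4p_j(1-p_j)}=\prod_{j\in I}\cosh^2\theta_j\le e\,\rho^{-2k-1}.\tag{7}$$
Here we bounded the factors with $j\in F\cup\{h\}$ by $1/\rho$, and the others by $e^{\theta_j^2}=e^{b_j^2}$.

Adjoin an independent fair sign $s_0$ and write $s_0\Delta=\sum_{j\ge0}\xi_j$, with $\xi_0=s_0D_0$ and $\xi_j=s_js_0D_j$. Under $P_0$, each $\xi_j$ with $j\ge h$ is symmetric given the earlier variables. It satisfies $|\xi_j|\le b_j$ and $E_0\xi_j^2\ge\rho^{2k}b_j^2$. Thus $M=\sum_{j\ge h}\xi_j$ satisfies
$$E_0M^2\ge\rho^{2k}W',\qquad E_0M^4\le3W'^2.$$
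The second bound follows by adding one term at a time, since odd powers of the new term have conditional mean zero.

Draw two configurations from $P_0$ that share the coordinates before $h$ and are conditionally independent given those coordinates. Let $Z$ be the difference of their values of $s_0\Delta$, which is also the difference of their values of $M$. Then $EZ^2\ge2\rho^{2k}W'$ and $EZ^4\le48W'^2$. By the Paley–Zygmund inequality, $Z^2\ge\rho^{2k}W'$ with probability at least $\rho^{4k}/48$.

Consequently the event $A=\{\Delta^2\ge\rho^{2k}W'/4\}$ has $P_0(A)\ge\rho^{4k}/96$. By Cauchy–Schwarz and (7),
$$P(A)\ge P_0(A)^2\big/E_0[dP_0/dP]\gtrsim1.$$
Finally, the last integrand in (4) is at least $\min(\Delta^2,1)/\cosh^2(|c|+1)\gtrsim\min(\Delta^2,1)$. Integrating over $A$ gives $J\gtrsim\min(1,W)$. ∎

**Proof of Theorem 2**

Part 1 is the first claim of Lemma 2. For part 2, it suffices by Lemma 2 to show $\|\Delta\|_\infty\ge\gamma/3$.

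If $x_i$ is a sink and $\phi\ne\pm g_i$, then $\phi g_i$ takes both signs, so $\|\Delta\|_\infty=\theta_i+|c|\ge\gamma$. If $x_i$ has a child, note that $\big||L_i|-|c|\big|\le\|\Delta\|_\infty$. A value $\|\Delta\|_\infty<\gamma/3$ would contradict Proposition 1 and the definition of the margin. ∎

## Appendix 3

**Proof of Theorem 3**

(1) All rounds use one collection of at most $3\cdot2^{2^k}(d+1)^{2k}$ means of $\pm1$-valued variables. Choose $\varepsilon\gtrsim\gamma$ smaller than $\tanh\gamma$ and smaller than one sixth of the gap in Theorem 2. By Hoeffding's inequality and a union bound, the stated sample size estimates all these means within $\varepsilon$ with probability at least $1-\delta$.

On this event every score is accurate within $3\varepsilon$. By Theorem 2, the minimizer is a sink with $\phi=\pm g_i$. Its sign is chosen correctly because $E[s_ig_i]=\tanh\theta_i>\varepsilon$. Removing it leaves a BExSAM with the same bounds $k,\rho,\gamma$, so the argument applies to every round.

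For the lower bounds, consider $N\ge8$ models with distinct DAGs, each with Kullback–Leibler divergence at most $D$ from one reference law. By Fano's inequality, success probability $2/3$ requires
$$nD\ge\tfrac23\log N-\log2\ge\tfrac13\log N.$$

(2) Let $x_j=e_j$ with $p_j=\rho$ for $j<d$. For each $k$-subset $A$ of these indices, let $x_d=(\prod_{j\in A}x_j)\oplus e_d$ with level $\gamma$. These $N=\binom{d-1}k\ge d-1$ models lie in $\mathcal M$. Their divergence from the model with $x_d=e_d$ is $2\rho^k\gamma\tanh\gamma\le2\rho^k\gamma^2$.

(3) As reference, take $N=\lfloor d/3\rfloor$ independent copies of the equations of Example 1 with levels $\theta,\theta,2\theta+\gamma$. Leave any other variables isolated, with level $\theta$. The $r$th alternative exchanges the first and third variables of copy $r$. By (3), the log-likelihood ratio is at most $2\gamma$ in absolute value. The likelihood ratio has mean one, so Hoeffding's lemma gives $D\le(4\gamma)^2/8=2\gamma^2$. ∎

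## Appendix 4

For variables $u,v,w$ and signs $\alpha,\beta,\mu,\kappa$, define the *switch*
$$\begin{aligned}G&=\theta\big[(1+\mu s_v)(\alpha s_u+\beta s_w)+\kappa(1-\mu s_v)s_us_w\big]\\&=\theta s_u\,\alpha+\theta s_v\,(\mu\alpha s_u)+2\theta s_w\,g,\end{aligned}\tag{8}$$
where $g=\beta$ if $\mu s_v=1$ and $g=\kappa s_u$ otherwise. The second line consists of three BExSAM terms in the order $u\to v\to w$. The first line is symmetric under $(u,\alpha)\leftrightarrow(w,\beta)$, so there is also such an expression in the order $w\to v\to u$. These are the two *orientations* of the switch.

**Proof of Theorem 4**

From a Boolean formula $\Phi$ we construct, in polynomial time, a polynomial $H$ whose BExSAM representations correspond bijectively to the satisfying assignments of $\Phi$. We take $\kappa=1$.

*Step 1: from formulas to triples.* Write $\Phi$ as a circuit of NAND gates, each reading literals of two distinct variables. Introduce a variable for each gate and a variable $o$. Require $o$ to be false and the output literal to be true. A gate $y=\operatorname{NAND}(\lambda,\lambda')$ is then equivalent to three not-all-equal constraints, on $(\lambda,\lambda',y)$, $(\lambda,y,o)$ and $(\lambda',y,o)$. Let $z_1,\dots,z_N$ be all the variables of this system. Its solutions correspond bijectively to those of $\Phi$.

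Create *points* $z_r$ and $\bar z_r$, a point $*$, and a point $q$ for each constraint. Add the two fixed arcs $o\to*\to\text{output}$ and the following triples:

- $(z_1,*,\bar z_1)$;
- $(z_{r+1},z_r,\bar z_{r+1})$ and $(z_{r+1},\bar z_r,\bar z_{r+1})$ for $r<N$;
- $(\lambda_1,q,\lambda_2)$ and $(q,*,\lambda_3)$ for each constraint $(\lambda_1,\lambda_2,\lambda_3)$.

To *orient* a triple $(a,x,b)$ is to add either $a\to x\to b$ or $b\to x\to a$. We claim that the acyclic orientations correspond bijectively to the solutions.

Given an acyclic orientation, extend it to a linear order, and call a literal true if it follows $*$. The first two kinds of triples make the intervals between $z_r$ and $\bar z_r$ strictly nested around $*$, so this is an assignment. If $\lambda_1$ and $\lambda_2$ lie on one side of $*$, then so does $q$, and $\lambda_3$ lies on the other side. Together with the fixed arcs, this shows that the assignment is a solution.

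The assignment can be read from the orientations of the first two kinds of triples. In turn, it determines the order of the literals and $*$. Since each triple contains two such points, it determines every orientation.

Finally, given a solution, place $*$ at $0$, the true literal of $z_r$ at $r$, and the false one at $-r$. In each constraint, one of $\lambda_1,\lambda_2$ lies on the side opposite to $\lambda_3$. Place $q$ at distance $1/2$ from that literal, toward the other one. Orienting everything from left to right is acyclic. This proves the claim.

*Step 2: from triples to a polynomial.* A *link* is a directed path with $\ell\ge2$ new interior variables, called *wire variables*. Replace each triple $(a,x,b)$ by two switches, each on three new variables.

- The *in-switch* has links from $a$ to $u$, from $b$ to $w$, and from $v$ to $x$. Here $\mu=1$, while $\alpha$ and $\beta$ are the last wire variables of the links into $u$ and $w$.
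- The *out-switch* has links from $x$ to $v$, from $u$ to $a$, and from $w$ to $b$. Here $\alpha=\beta=1$, while $\mu$ is the last wire variable of the link into $v$.

Replace the two fixed arcs by links as well. Then replace each point by a directed chain of *junction* variables joined by links. Every link attached to the point gets its own junction, and the entering links are attached before the leaving ones.

Call junctions and wire variables *plain*. They span an acyclic subgraph. The *block* of a plain variable $j$ is the monomial $\theta s_j\prod_{j'\to j}s_{j'}$, and the block of a switch is (8). Let $H$ be the sum of all blocks.

An oriented in-switch supplies a path from $a$ to $x$ or from $b$ to $x$. An oriented out-switch supplies a path from $x$ to $b$ or from $x$ to $a$. Neither supplies any other path between points. Two of the four combinations close a cycle, and the other two are the orientations of the triple. So the acyclic orientations of the switches correspond bijectively to the solutions.

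By (8), each acyclic orientation gives a BExSAM with polynomial $H$, because the additional edges in (8) only shortcut existing directed paths. The levels are $\theta$ and $2\theta$, and all in-degrees and out-degrees are at most three. Different orientations give different DAGs.

*Step 3: there are no other representations.* By construction, two blocks share at most one variable, and two switch blocks share none. No monomial occurs in two blocks, so all coefficients of $H$ are $\pm\theta$. Each switch has six monomials.

Take any BExSAM with polynomial $H$, and fix a causal order for it. Say that a variable *owns* the monomials in which it comes last. By (1), the monomials owned by $j$ have a sum of constant absolute value $\theta'_j>0$. The ratio $\theta'_j/\theta$ is an integer, and by Parseval its square is the number of these monomials. Thus each variable owns a positive square number of monomials.

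Suppose that $j$ owns monomials from two blocks. One of them is a plain block of degree at least two. Indeed, the only plain blocks of degree one belong to junctions, and junctions occur in no switch. Another variable of that block occurs in no other monomial owned by $j$. Flipping it gives $|R+\theta|=|R-\theta|$ everywhere, where $R$ is the sum of the other monomials owned by $j$. This forces $R=0$, a contradiction.

Each variable therefore owns monomials from exactly one block. A plain block has one owner. A switch has at least three, since six is not a sum of one or two positive squares. But $d$ equals the number of plain blocks plus three times the number of switches. Hence every switch is divided as $4+1+1$.

Only $u$ and $w$ occur in four monomials of their switch. Suppose that $w$ owns four; the other case is symmetric. The remaining monomials $\alpha s_u$ and $\mu\alpha s_us_v$ have different owners.

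- In an in-switch, $\mu=1$, so $v$ owns the second. Then $u$, which occurs in no other block, owns the first.
- In an out-switch, $\alpha=1$, so $u$ owns the first. Then $v$, which occurs in no other block, owns the second.

So every switch is represented by one of its orientations. Induction along the acyclic graph of plain variables now shows that each of them owns its own block, since its in-neighbors already own monomials of other blocks. The model is therefore one of those in Step 2.

*Step 4: part 1.* Given $\Phi(z)$, apply the construction to $(y\wedge\Phi(z))\vee(\neg y\wedge[z=0])$. The solution $y=0$, $z=0$ gives an explicit model. The number of other models equivalent to it is the number of solutions of $\Phi$. This proves both claims.

*Step 5: part 2.* Suppose that $\Phi$ has exactly one solution, so that $H$ defines an identifiable model. In an in-switch, $w$ is a sink exactly when the orientation is $u\to v\to w$. Thus a sink test, amplified by repetition, reveals the solution. It remains to generate the samples without knowing the orientations.

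Put $\tau=\tanh\theta$. A wire variable can be generated by copying its predecessor with probability $\tau$, and drawing a fresh fair sign otherwise. Make all these draws first. If there are $m$ links, then with probability at least $1-m\tau^\ell$ every link contains a fresh sign. On that event the draws determine the last wire variable of every link.

Given such draws, the junctions and switches are independent. Each has law proportional to the exponential of its block, with its inputs fixed. By (8), this law does not depend on the orientation. We sample these variables and fill in the remaining wire variables by copying.

Take $\ell=m$. Then $d=O(m^2)$, and polynomially many samples are simulated in polynomial time with total variation error exponentially small in $m$. The required rational coins can be approximated by fair bits within such an error.

Valiant and Vazirani (1986) give a randomized polynomial-time map on formulas that preserves unsatisfiability and turns a satisfiable formula into a uniquely satisfiable one with inverse-polynomial probability. Apply it, run the above procedure with its polynomial time limit, and verify the assignment found. Repeating this places SAT in RP. ∎

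**Proof of Proposition 2**

The terms of (2) have disjoint sets of monomials, so the coefficients of $L_i$ lie in a finite set depending only on $\Lambda$. Suppose that $L_i$ is not a multiple of $\phi$. Either it has a monomial involving a variable outside the arguments of $\phi$, or $(L_i,\phi)$ is one of finitely many pairs up to renaming variables. In both cases $\inf_c\|L_i-c\phi\|_\infty$ is bounded below by a positive constant depending only on $\Lambda$.

By Lemma 2 and the argument of Appendix 3, with the stated probability each round selects a candidate for which $L_i$ is a multiple of $\phi$. This holds as long as the remaining variables follow a model of the stated kind. It therefore suffices to show that the selected $x_i$ is a sink in some equivalent model of that kind.

Suppose that $x_i$ is not already a sink. Proposition 1 gives children $x_a\to x_b$, so $L_i$ involves only $s_a$ and $s_b$. By (2), $x_i$ has no parents and no other children, and $g_a=\pm s_i$. The parents of $x_b$ are exactly $x_i$ and $x_a$. By Appendix 1 the three levels are resonant, so they are $\theta,\theta,2\theta$.

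Thus $Y_1=\theta\alpha(1+\mu s_a)$ for constant signs $\alpha,\mu$, and $b$ is active exactly where $Y_1=0$. The three terms of $H$ form a switch (8) with constant signs. Reversing it gives the required model. ∎

## Appendix 5

**Proof of Lemma 1**

The map $s\mapsto(s_jg_j)_j$ is a bijection of $\{\pm1\}^d$. Hence, for complex $z$,
$$\sum_se^{zH(s)}=\prod_j2\cosh(z\theta_j).$$
The distribution determines the left side. Its zeros nearest the origin have modulus $\pi/(2\max_j\theta_j)$, which gives the largest level. Dividing by the corresponding factor and repeating gives all levels with their multiplicities. ∎
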